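# Exact minimal displacement of nearly contractive and Hölder mappings in infinite-dimensional Hilbert spaces via an inertial algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the largest possible value of $\inf_x\|x-Tx\|$ for self-mappings of an infinite-dimensional real Hilbert space that satisfy $\|Tx-Ty\|\le\omega(\|x-y\|)$. The result covers every continuous nondecreasing $\omega$ for which $\omega(\sqrt q)^2$ has a nonincreasing, log-convex derivative that is eventually less than 1. For nearly contractive mappings, where $\omega(r)=\kappa r+a$ with $0<\kappa<1$, the value is exactly $a\sqrt{\operatorname{artanh}(\kappa)/(2\kappa)}$. We also obtain the exact value for Hölder mappings.

The upper bound holds for every modulus on bounded convex sets. It comes from an inertial algorithm with long memory that does not use $\omega$. The algorithm approaches the bound, up to any factor greater than 1, at a polynomial rate whose exponent depends on that factor. We apply it to the viscosity equation of a split common fixed point problem. The extremal construction also gives a retraction of the unit ball of an infinite-dimensional Hilbert space onto its sphere with Lipschitz constant less than $10.41$. The best earlier bound known to us is $28.99$.

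**MSC:** 47H09; 47H10; 47J25; 46C05

**Keywords:** Nearly contractive mappings; Hölder mappings; Inertial methods; Minimal displacement; Optimal retraction; Split common fixed point problems

## 1 Introduction

In what follows, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty and convex. The *minimal displacement* of a mapping $T:C\to C$ is $d(T):=\inf_{x\in C}\|x-Tx\|$. We study the following question.

*Minimal Displacement Problem* (MDP)

$$\text{Given }\omega,\text{ find the largest value of }d(T)\text{ subject to }\|Tx-Ty\|\le\omega(\|x-y\|),\quad\forall x,y\in C.$$

Our starting point is the work of Chen [6] on split common fixed point problems. Chen combined the inertial step of Álvarez and Attouch [1] with a viscosity term given by nearly contractive mappings, that is, mappings satisfying

$$\|Tx-Ty\|\le\kappa\|x-y\|+a,\qquad 0\le\kappa<1,\quad a\ge0.\tag{1.1}$$

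In [6] the gap $a$ tends to zero along the iteration, and the benefit of inertia is observed numerically. We ask what accuracy remains possible when the gap persists, and whether inertia helps to reach it.

The Picard iteration gives $d(T)\le a/(1-\kappa)$. Phu [16], who called the mappings (1.1) roughly contractive, proved that $d(T)\le a\sqrt{n/(2n+2)}$ on closed convex subsets of $n$-dimensional Euclidean space. Kirk [10] studied the MDP for Hölder mappings.

The Lipschitz case goes back to Goebel [8]. Let $\dim\mathcal H=\infty$, and let $\psi(k)$ be the supremum of $d(T)$ over $k$-Lipschitz self-mappings of the unit ball. Goebel proved that

$$\psi(k)\le\Big(1-\frac1k\Big)\sqrt{\frac k{k+1}}=1-\frac3{2k}+O(k^{-2}).\tag{1.2}$$

A related quantity is the infimum $k_0$ of the Lipschitz constants of retractions of the ball onto the sphere. Such retractions exist [3]. The best upper estimate we know is $k_0\le28.99$ [2], and it is known that $k_0>4.5$ [9].

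On the algorithmic side, Diakonikolas [7] and Bravo, Cominetti and Lee [5] obtained displacement bounds for expansive Lipschitz mappings by Halpern iterations. The method of [5] reaches the sharp bound for general normed spaces.

We introduce the quantity

$$\mu(\omega):=\left(\frac12\int_0^1\sup_{r\ge0}\Big(\omega(r)^2-\frac{r^2}{s^2}\Big)\,ds\right)^{1/2}\tag{1.3}$$

and prove that $d(T)\le\mu(\omega)$ whenever $C$ is bounded (Theorem 3.3). If $\dim\mathcal H=\infty$ and $\omega$ satisfies the log-convexity condition of Definition 2.1, then an explicit mapping attains equality (Theorem 3.6). This solves the MDP in infinite dimension for the class (1.1) and for Hölder mappings. The respective answers are

$$a\sqrt{\frac{\operatorname{artanh}\kappa}{2\kappa}}\qquad\text{and}\qquad\frac{1-\theta}{\sqrt{2(1+\theta)}}\big(\theta^{\theta/2}L\big)^{1/(1-\theta)}\quad\text{for }\omega(r)=Lr^\theta,\ 0<\theta<1.$$

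For $a,\kappa>0$ the first number exceeds $a/\sqrt2$, so it is not the limit of Phu's finite-dimensional constants. We do not determine $\psi$ or $k_0$, but we prove that $\psi(k)\ge1-2/k$ and $k_0<10.41$.

Section 2 collects the definitions and two estimates on the unit circle. Section 3 contains the algorithm and the extremal mappings. Section 4 treats split problems, Lipschitz mappings and retractions. Section 5 shows that one inertial term with constant parameters cannot replace the long memory.

## 2 Preliminaries

We write $t_+=\max\{t,0\}$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $P_K$ is the metric projection onto a closed convex set $K$. Recall that

$$\|P_Kx-P_Ky\|^2+\|(I-P_K)x-(I-P_K)y\|^2\le\|x-y\|^2.\tag{2.1}$$

**Definition 2.1** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$. We allow $\omega(0)>0$.

- A mapping $T$ *has modulus* $\omega$ if $\|Tx-Ty\|\le\omega(\|x-y\|)$ for all $x,y$ in its domain.
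- The modulus $\omega$ is *admissible* if
$$\omega(r)^2=a^2+\int_0^{r^2}\varphi(q)\,dq,$$
where $a\ge0$, and $\varphi:(0,\infty)\to[0,\infty)$ is nonincreasing, is integrable near $0$, and satisfies $\lim_{q\to\infty}\varphi(q)<1$ and
$$\varphi(u+v)^2\le\varphi(2u)\varphi(2v),\quad\forall u,v>0.\tag{2.2}$$

For an admissible modulus we put $m(u):=\sqrt{\varphi(2u)}$.

Condition (2.2) holds for log-convex functions, and in particular for completely monotone ones.

**Lemma 2.2** *If $\omega$ is admissible, then*

$$\mu(\omega)^2=\frac{a^2}2+\int_0^\infty(m(u)-1)_+^2\,du<\infty.$$

*Proof* Since $\varphi$ is nonincreasing, the supremum in (1.3) equals $a^2+\int_0^\infty(\varphi(q)-s^{-2})_+\,dq$. For $c\ge0$ we have $\int_0^1(c^2-s^{-2})_+\,ds=(c-1)_+^2$. Tonelli's theorem and the substitution $q=2u$ give the formula. The integral is finite because $m^2$ is integrable near $0$ and $m<1$ eventually. ∎

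*Example 2.3* The following moduli are admissible, since in each case $\varphi$ is completely monotone.

(a) Let $\omega(r)=\kappa r+a$ with $0\le\kappa<1$. Then $\varphi(q)=\kappa^2+\kappa aq^{-1/2}$, and the supremum in (1.3) is $a^2/(1-\kappa^2s^2)$. Hence
$$\mu(\omega)=a\,c_\kappa,\qquad c_\kappa:=\sqrt{\frac{\operatorname{artanh}\kappa}{2\kappa}},\qquad c_0:=\frac1{\sqrt2}.$$

(b) Let $\omega(r)=Lr^\theta$ with $0<\theta<1$. Then $\varphi(q)=\theta L^2q^{\theta-1}$, and the supremum is $(1-\theta)(\theta^\theta L^2s^{2\theta})^{1/(1-\theta)}$. Hence
$$\mu(\omega)=\frac{1-\theta}{\sqrt{2(1+\theta)}}\big(\theta^{\theta/2}L\big)^{1/(1-\theta)}.$$

(c) Let $\omega(r)^2=2(1-e^{-k^2r^2/2})$ with $k>1$. Then $\omega(r)\le kr$ and $m(u)=ke^{-k^2u/2}$. By Lemma 2.2,
$$\mu(\omega)^2=\frac2{k^2}\int_1^k\frac{(v-1)^2}v\,dv=\frac{k^2-4k+3+2\ln k}{k^2}=:d_k^2.$$

**Lemma 2.4** *Let $T:C\to C$ have an admissible modulus $\omega$, and let $x_0\in C$. Then $T$ maps $C\cap B(x_0,r)$ into itself for all large $r$.*

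*Proof* We have $\lim_{r\to\infty}\omega(r)/r<1$. Hence $\|Tx_0-x_0\|+\omega(r)\le r$ for all large $r$. ∎

For the rest of this section, fix $\alpha\in(0,1/16]$. For $t\in(0,1)$ and $w\in\mathbb C$ with $|w|=1$, put

$$M_t(w):=\frac{|1-w|^2}{|1-w|^2+t^{2/\alpha}},\qquad\Lambda(w):=(1-w)^\alpha,$$

using the principal branch.

**Lemma 2.5** *There are symmetric probability distributions $K_t$ on $\mathbb Z$ such that $M_t(w)=1-\sum_jK_t(j)w^j$ and*

$$\int_0^1\sum_{j\ge l}K_t(j)\,dt\le\frac{l^{-\alpha}}{1-\alpha},\quad\forall l\ge1.$$

*Proof* Let $\lambda=t^{1/\alpha}$, and define $c\in(0,1)$ by $(1-c)/\sqrt c=\lambda$. Put $K_t(j)=\frac{1-c}{1+c}c^{|j|}$. Then

$$\sum_jK_t(j)w^j=\frac{(1-c)^2}{(1-c)^2+c|1-w|^2}=1-M_t(w).$$

Since $1/c\ge1+\lambda$, we have $\sum_{j\ge l}K_t(j)\le c^l\le\min\{1,l^{-1}t^{-1/\alpha}\}$. The integral of the last function over $(0,\infty)$ is $l^{-\alpha}/(1-\alpha)$. ∎

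**Lemma 2.6** *For $|w|=1$ and $w\ne1$,*

$$\int_0^{1-\alpha}M_t(w)\Big(1-\frac{|1-\Lambda(w)|^2}{(1-t)^2}\Big)\,dt\ge(1-8\alpha)|\Lambda(w)|^2.$$

*Proof* Write $\Lambda=\Lambda(w)=he^{i\gamma}$, where $h=|1-w|^\alpha\le2^\alpha$ and $|\gamma|\le\pi\alpha/2$. Let $\zeta$ be a positive random variable with $\mathbb P(\zeta>r)=(1+r^{2/\alpha})^{-1}$. Then $M_t(w)=\mathbb P(h\zeta>t)$.

Put $\tau=\min\{h\zeta,1-\alpha\}$. By Fubini's theorem, the integral equals

$$\mathbb E\Big[\tau-|1-\Lambda|^2\frac\tau{1-\tau}\Big]=h^2-\mathbb E\frac{|\Lambda-\tau|^2}{1-\tau}\ge h^2-\frac1\alpha\,\mathbb E|\Lambda-\tau|^2.$$

It remains to show that $\mathbb E|\Lambda-\tau|^2\le8\alpha^2h^2$.

Euler's beta integral gives $\mathbb E\zeta^j=(\pi j\alpha/2)/\sin(\pi j\alpha/2)$ for $j=1,2$. Therefore

$$1\le\mathbb E\zeta\le\mathbb E\zeta^2\le1+2\alpha^2,\qquad\mathbb E(1-\zeta)^2\le2\alpha^2.$$

We have $|h-\tau|\le h|1-\zeta|$ unless $\tau=1-\alpha<h$. In that case

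$$0<h-\tau\le h\big(1-(1-\alpha)2^{-\alpha}\big)\le(1+\ln2)\alpha h.$$

Since $(1+\ln2)^2<3$, it follows that $\mathbb E(h-\tau)^2\le5\alpha^2h^2$. Finally,

$$|\Lambda-\tau|^2=(h-\tau)^2+2h\tau(1-\cos\gamma)\le(h-\tau)^2+\tfrac{\pi^2}4\alpha^2h^2\zeta,$$

and the last term has expectation at most $3\alpha^2h^2$. ∎

## 3 An iterative algorithm and extremal mappings for the MDP

### 3.1 Inertial algorithm with long memory

**Algorithm 3.1** (iLMA: inertial long-memory algorithm) Let $\alpha\in(0,1/16]$ and $\vartheta_j=\prod_{i=1}^j(1-\alpha/i)$, with $\vartheta_0=1$. Set

$$\begin{cases}x_0\in C,\\ z_n=x_n-\sum_{j=1}^n\vartheta_j(x_{n+1-j}-x_{n-j}),\\ x_{n+1}=Tz_n,&\text{for }n\ge0.\end{cases}$$

The numbers $p_j=\vartheta_{j-1}-\vartheta_j$ are positive and sum to 1. The binomial series gives $\sum_{j\ge1}p_jw^j=1-(1-w)^\alpha$. The second line of the algorithm can be written as

$$z_n=\vartheta_nx_0+\sum_{j=1}^np_jx_{n+1-j}.\tag{3.1}$$

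Thus $z_n$ is a convex combination of $x_0,\dots,x_n$, and the algorithm stays in $C$.

We state the main estimate for sequences, so that it also covers inexact evaluations.

**Lemma 3.2** *Let $N\ge1$, let $\{x_0,\dots,x_N\}\subset\mathcal H$ have diameter at most $D$, and define $z_n$ by (3.1). Suppose that a modulus $\omega$ satisfies*

$$\|x_{i+1}-x_{j+1}\|\le\omega(\|z_i-z_j\|),\quad0\le i,j<N.$$

*Then*

$$R:=\Big(\frac1N\sum_{n=0}^{N-1}\|x_{n+1}-z_n\|^2\Big)^{1/2}\le\frac{\mu(\omega)}{\sqrt{1-8\alpha}}+\frac{10D}{N^\alpha}.$$

*Proof* We may assume that $x_0=0$ and $\mu(\omega)<\infty$. Let $J=\{0,\dots,N-1\}$. Define two sequences indexed by $\mathbb Z$ as follows:

- $u_n=v_n=0$ for $n<0$;
- $u_n=x_{n+1}$ and $v_n=z_n$ for $n\in J$;
- $u_n=v_n=\sum_{j\ge1}p_ju_{n-j}$, recursively, for $n\ge N$.

All these points lie in the convex hull of $x_0,\dots,x_N$. By (3.1), $v_n=\sum_{j\ge1}p_ju_{n-j}$ for every $n$. The difference $g_n=u_n-v_n$ vanishes outside $J$.

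Consider the generating functions $\hat u(w)=\sum u_nw^n$, $\hat v$ and $\hat g$, with values in the complexification of $\mathcal H$. They satisfy

$$\hat v=(1-\Lambda)\hat u,\qquad\hat g=\Lambda\hat u.$$

Since $\hat g$ is a polynomial and $\hat u=(1-w)^{-\alpha}\hat g$, we have $\|u_n\|=O(n^{\alpha-1})$. Hence both sequences are square summable, and the two identities hold almost everywhere on the unit circle.

Put

$$Q_t(i,j)=\|u_i-u_j\|^2-\frac{\|v_i-v_j\|^2}{(1-t)^2}.$$

Let $\sigma$ be normalized arc length on the circle. Parseval's identity and Lemma 2.5 give

$$\frac12\sum_{i,j\in\mathbb Z}K_t(i-j)Q_t(i,j)=\int M_t\Big(1-\frac{|1-\Lambda|^2}{(1-t)^2}\Big)\|\hat u\|^2\,d\sigma.$$

We integrate in $t$ and apply Lemma 2.6. Since $\int|\Lambda|^2\|\hat u\|^2d\sigma=\sum\|g_n\|^2=NR^2$, we obtain

$$(1-8\alpha)NR^2\le\frac12\int_0^{1-\alpha}\sum_{i,j\in\mathbb Z}K_t(i-j)Q_t(i,j)\,dt.\tag{3.2}$$

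There are three kinds of pairs in this sum.

If $i,j\in J$, then $Q_t(i,j)$ is at most the supremum in (1.3) with $s=1-t$. This supremum is nonnegative, and $\sum_{i,j\in J}K_t(i-j)\le N$. These pairs therefore contribute at most $N\mu(\omega)^2$ to (3.2).

If $i,j\notin J$, then $u_i-u_j=v_i-v_j$, so $Q_t(i,j)\le0$.

If $i\in J$ and $j\notin J$, then

$$Q_t(i,j)\le\|u_i-u_j\|^2-\|v_i-u_j\|^2\le2D\|g_i\|.$$

By Lemma 2.5 and the Cauchy–Schwarz inequality, these pairs and their transposes contribute at most

$$\frac{2D}{1-\alpha}\sum_{i\in J}\|g_i\|\big((i+1)^{-\alpha}+(N-i)^{-\alpha}\big)\le\frac{4DRN^{1-\alpha}}{(1-\alpha)\sqrt{1-2\alpha}}\le5DRN^{1-\alpha}.$$

Since $1-8\alpha\ge1/2$, inequality (3.2) gives

$$R^2\le\frac{\mu(\omega)^2}{1-8\alpha}+\frac{10D}{N^\alpha}R.$$

The conclusion follows, because $R^2\le A^2+BR$ with $A,B\ge0$ implies $R\le A+B$. ∎

**Theorem 3.3** *Let $T:C\to C$ have modulus $\omega$, and let $C$ have diameter $D<\infty$. Then Algorithm 3.1 satisfies*

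$$\Big(\frac1N\sum_{n=0}^{N-1}\|z_n-Tz_n\|^2\Big)^{1/2}\le\frac{\mu(\omega)}{\sqrt{1-8\alpha}}+\frac{10D}{N^\alpha},\quad\forall N\ge1.$$

*Consequently $d(T)\le\mu(\omega)$. If $\omega$ is admissible, both conclusions also hold for unbounded $C$, with $D=2r$ and $r$ as in Lemma 2.4.*

*Proof* Apply Lemma 3.2. Then let $N\to\infty$, and afterwards let $\alpha\to0$. If $C$ is unbounded, replace it by $C\cap B(x_0,r)$. ∎

*Remark 3.4* The mapping need not be continuous, and $C$ need not be closed. Formula (3.1) is a mean value process in the sense of Mann [15], with the Grünwald–Letnikov weights of discrete fractional calculus (see [14]). Summing pairwise inequalities against a positive kernel and passing to the unit circle is the multiplier technique of control theory [13, 17]. The choice of multipliers in Lemma 2.6 is what produces the exact constant.

### 3.2 Extremal mappings

Earlier examples with positive minimal displacement cut a nonnegative function off when its accumulated mass reaches a given level [4, 9, 11]. We replace the cut by a log-convex weight.

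Let $\omega$ be admissible, and put $\xi(q)=\int_0^q\varphi$. For a nonnegative $y\in L^2(0,\ell)$, define

$$(Wy)(t):=m(Y(t))\,y(t),\qquad Y(t):=\int_0^ty^2.\tag{3.3}$$

The function $y$ vanishes almost everywhere on $\{Y=0\}$, and products of this kind are read as zero there. Since $Y$ is absolutely continuous and nondecreasing, every Borel function $F\ge0$ satisfies

$$\int_0^\ell F(Y)\,y^2\,dt=\int_0^{Y(\ell)}F(u)\,du.\tag{3.4}$$

In particular, $\|Wy\|^2=\frac12\xi(2\|y\|^2)$.

**Lemma 3.5** *For nonnegative $x,y\in L^2(0,\ell)$, we have $\|Wx-Wy\|^2\le\xi(\|x-y\|^2)$.*

*Proof* Let $X$, $Y$ and $Z$ be the primitives of $x^2$, $y^2$ and $(x-y)^2$ that vanish at $0$. By the concavity of $\xi$ and (3.4),

$$\|Wx\|^2+\|Wy\|^2\le\xi\big(X(\ell)+Y(\ell)\big)=\int_0^\ell\varphi(X+Y)(x^2+y^2)\,dt.$$

By (2.2) and $xy\ge0$,

$$\langle Wx,Wy\rangle\ge\int_0^\ell\varphi(X+Y)\,xy\,dt.$$

The inequality $xy\ge0$ also gives $Z\le X+Y$. Since $\varphi$ is nonincreasing,

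$$\|Wx-Wy\|^2\le\int_0^\ell\varphi(X+Y)(x-y)^2\,dt\le\int_0^\ell\varphi(Z)(x-y)^2\,dt=\xi(Z(\ell)).\qquad∎$$

For exponential $\varphi$, this lemma can also be read from the classical formula for the Hellinger affinity of two Poisson processes, by passing to their first arrival times.

**Theorem 3.6** *Let $\dim\mathcal H=\infty$, and let $\omega$ be admissible. Then*

$$\max\{d(T)\mid T:\mathcal H\to\mathcal H\text{ has modulus }\omega\}=\mu(\omega).$$

*The maximum is the same when taken over self-mappings of all nonempty convex subsets of $\mathcal H$, or of all closed balls.*

*Proof* The upper bound is Theorem 3.3. By Lemma 2.4, it suffices to construct an extremal mapping on the whole space.

It is also enough to treat $\mathcal H_0=L^2(0,1)\oplus\ell^2$. Indeed, $\mathcal H_0$ embeds isometrically in $\mathcal H$. Composing with $P_{\mathcal H_0}$ preserves the modulus and does not decrease the minimal displacement.

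Let $u^*=\sup\{u>0\mid m(u)>1\}$, with $u^*=0$ if this set is empty. Define

$$b=\Big(\int_0^{u^*}(m(u)-1)^2\,du\Big)^{1/2},\qquad T_0x=b+W(x_+),\quad x\in L^2(0,1),$$

where $b$ is regarded as a constant function. By Lemma 3.5,

$$\|T_0x-T_0y\|^2\le\xi(\|x_+-y_+\|^2)\le\xi(\|x-y\|^2).\tag{3.5}$$

We claim that $\|T_0x-x\|\ge b$ for every $x$. Put $X(t)=\int_0^tx_+^2$. Almost everywhere on $\{X<u^*\}$,

$$T_0x-x\ge b+(m(X)-1)x_+,$$

and both terms on the right are nonnegative. If $X(1)<u^*$, then $T_0x-x\ge b$ almost everywhere on $(0,1)$, which gives the claim. If $X(1)\ge u^*$, then (3.4) gives

$$\|T_0x-x\|^2\ge\int_{\{X<u^*\}}(m(X)-1)^2x_+^2\,dt=b^2.$$

Next, let $\{e_j\}$ be the standard basis of $\ell^2$. The coordinates of any $\eta\in\ell^2$ tend to zero, so there is a least index $j(\eta)$ with $\sqrt2\,a\,\eta_{j(\eta)}\le\|\eta\|^2$. Put $V\eta=\frac a{\sqrt2}e_{j(\eta)}$. Then

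$$\|V\eta-V\eta'\|\le a,\qquad\|V\eta-\eta\|^2\ge a^2/2.\tag{3.6}$$

Define $T(x,\eta)=(T_0x,V\eta)$. By (3.5) and (3.6), $T$ has modulus $\omega$. By the claim, (3.6) and Lemma 2.2,

$$d(T)^2\ge b^2+a^2/2=\mu(\omega)^2.\qquad∎$$

Example 2.3 now gives the two formulas announced in Sect. 1.

**Corollary 3.7** *Let $T:C\to C$.*

(a) *If $T$ satisfies (1.1), then $d(T)\le a\,c_\kappa$.*

(b) *If $\|Tx-Ty\|\le L\|x-y\|^\theta$ for all $x,y\in C$, with $0<\theta<1$, then*
$$d(T)\le\frac{1-\theta}{\sqrt{2(1+\theta)}}\big(\theta^{\theta/2}L\big)^{1/(1-\theta)}.$$

*If $\dim\mathcal H=\infty$ and $C=\mathcal H$, both bounds are attained for all values of the parameters.*

The level $\mu(\omega)$ remains a barrier for algorithms even when a fixed point exists.

**Theorem 3.8** *Let $\dim\mathcal H=\infty$, and let $\omega$ be admissible. There is $r_\omega<\infty$ with the following property. For every $N$ and every deterministic algorithm that accesses a mapping through at most $N$ evaluations, there is $T':\mathcal H\to\mathcal H$ such that:*

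(a) *$T'$ has modulus $\omega$ and has a fixed point in $B(0,r_\omega)$;*

(b) *the output $z$ of the algorithm on $T'$ satisfies $\|z-T'z\|\ge\mu(\omega)$.*

*Proof* Run the algorithm on the mapping $T$ constructed in Theorem 3.6. Let $\Sigma$ be the finite set consisting of its queries and its output. Let $E\subset L^2(0,1)$ be the span of the first components of the points of $T(\Sigma)$.

Choose $r$ with $b+\omega(r)\le r$. By (3.5), $P_ET_0$ is continuous and maps $E\cap B(0,r)$ into itself. It has a fixed point there by Brouwer's theorem.

If $a>0$, choose $j$ such that $\eta^*=ae_j/\sqrt2$ is not the $\ell^2$-component of any point of $\Sigma$. Define $V'\eta^*=\eta^*$, and $V'=V$ elsewhere. If $a=0$, take $V'=0$.

The mapping $T'=(P_ET_0,V')\circ P_{\mathcal H_0}$ satisfies (a) with $r_\omega=r+a$. It agrees with $T$ on $\Sigma$. Hence the algorithm returns the same point with the same residual, which proves (b). ∎

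*Remark 3.9* Condition (2.2) cannot be dropped from Theorem 3.6. For $k>1$, the modulus $\omega(r)=\min\{kr,\sqrt2\}$ meets all the other requirements, and $\mu(\omega)=1-1/k$. By Jung's theorem, a mapping with this modulus has its range in a ball of radius 1. Thus (1.2) gives a strictly smaller bound.

## 4 Applications

### 4.1 The viscosity equation of a split problem

Let $\Gamma\ne\emptyset$ be the solution set of the general split common fixed point problem:

$$\Gamma=\Big\{x\in\bigcap_{i=1}^p\operatorname{Fix}(U_i)\ \Big|\ A_ix\in\operatorname{Fix}(T_i),\ i=1,\dots,p\Big\}.$$

Here $A_i$ is a bounded linear operator from $\mathcal H$ to a Hilbert space $\mathcal K_i$. As in [6], $U_i:\mathcal H\to\mathcal H$ is strongly quasi-nonexpansive, $T_i:\mathcal K_i\to\mathcal K_i$ is demicontractive, and $I-U_i$ and $I-T_i$ are demiclosed at zero.

Under these assumptions $\Gamma$ is closed and convex [6, Lemma 3.1]. For each $v\in\mathcal H$, the iteration in [6, Theorem 3.12] converges strongly to $P_\Gamma v$. Chen's viscosity method solves $x=P_\Gamma f(x)$ for a contraction $f$. We now allow $f$ to have a fixed gap $a$.

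**Theorem 4.1** *Let $f:\mathcal H\to\mathcal H$ satisfy (1.1), and let $\varepsilon\ge0$, $\alpha\in(0,1/16]$ and $x_0\in\mathcal H$. Define $z_n$ by (3.1), and choose $x_{n+1}$ with $\|x_{n+1}-P_\Gamma f(z_n)\|\le\varepsilon$. Put*

$$r=\frac{\|x_0-P_\Gamma f(x_0)\|+a+\varepsilon}{1-\kappa}.$$

*Then, for every $N\ge1$,*

$$\min_{0\le n<N}\|z_n-P_\Gamma f(z_n)\|\le\frac{(a+2\varepsilon)c_\kappa}{\sqrt{1-8\alpha}}+\varepsilon+\frac{20r}{N^\alpha}.$$

*If $\dim\mathcal H=\infty$, no smaller constant than $c_\kappa$ is valid for all such problems.*

*Proof* By (2.1), $P_\Gamma f$ satisfies (1.1). Induction shows that $x_n,z_n\in B(x_0,r)$. Moreover,

$$\|x_{i+1}-x_{j+1}\|\le\kappa\|z_i-z_j\|+a+2\varepsilon.$$

The estimate follows from Lemma 3.2 and Example 2.3(a). For sharpness, let every $U_i$ and $T_i$ be the identity, so that $\Gamma=\mathcal H$, and use Corollary 3.7. ∎

For $\varepsilon>0$, a suitable $x_{n+1}$ is reached after finitely many steps of Chen's iteration. We do not claim a bound on the number of these inner steps.

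### 4.2 Lipschitz mappings and retractions

Recall that $d_k=k^{-1}\sqrt{k^2-4k+3+2\ln k}$.

**Theorem 4.2** *Let $\dim\mathcal H=\infty$ and $k>1$. There is a $k$-Lipschitz mapping $G$ from $\mathcal H$ into its unit sphere with $\|x-Gx\|\ge d_k$ for all $x$. In particular,*

$$\psi(k)\ge d_k\ge1-\frac2k.$$

*Proof* After composing with an orthogonal projection, we may assume that $\mathcal H=L^2(0,\infty)$. Let $m$ be as in Example 2.3(c). For $x\in\mathcal H$, put $y=(1+x)_+$ and $Y(t)=\int_0^ty^2$. Define

$$(Gx)(t)=m(Y(t))\,y(t)=k\,y(t)\,e^{-k^2Y(t)/2}.$$

Since $|y-1|\le|x|$, we have $\sqrt{Y(t)}\ge\sqrt t-\|x\|\to\infty$. By (3.4), $\|Gx\|^2=\int_0^\infty m^2=1$.

Here $\xi(q)\le k^2q$. Applying Lemma 3.5 on $(0,\ell)$ and letting $\ell\to\infty$ shows that $G$ is $k$-Lipschitz.

Since $x\le y$, we have $Gx-x\ge(m(Y)-1)y$. Hence

$$\|Gx-x\|^2\ge\int_0^\infty(m(u)-1)_+^2\,du=d_k^2.$$

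Finally, $k^2d_k^2=(k-2)^2+2\ln k-1$. This gives $d_k\ge1-2/k$ for $k\ge2$, and that inequality is trivial for $k<2$. ∎

To obtain a retraction, we follow the usual scheme [9]: deform the mapping to zero on a shell, and then normalize its displacement.

**Theorem 4.3** *Let $\dim\mathcal H=\infty$. For every $k>1$, there is a retraction of the unit ball onto the unit sphere with Lipschitz constant at most $(k+1)^2/(kd_k)$. Taking $k=4$ gives*

$$k_0\le\frac{25}{\sqrt{3+4\ln2}}<10.41.$$

*Proof* Write $d=d_k$, and note that $0<d<1$. Put $r_0=\sqrt{1-d^2}$, $\rho=r_0+1/k$ and $P=P_{B(0,r_0)}$. For $x\in B(0,\rho)$, define

$$\chi(x)=1-k\|x-Px\|\in[0,1],\qquad F(x)=x-\chi(x)G(Px).$$

If $\|x\|=\rho$, then $F(x)=x$. Since $G$ takes values in the unit sphere, (2.1) gives

$$\begin{aligned}\|\chi(x)G(Px)-\chi(y)G(Py)\|^2&=(\chi(x)-\chi(y))^2+\chi(x)\chi(y)\|G(Px)-G(Py)\|^2\\&\le k^2\|x-y\|^2.\end{aligned}$$

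Thus $F$ is $(k+1)$-Lipschitz.

We claim that $\|F(x)\|\ge\delta:=dk\rho/(k+1)$ on $B(0,\rho)$. If $\|x\|\le r_0$, then $\|F(x)\|\ge d\ge\delta$.

Otherwise write $x=ru$ with $\|u\|=1$ and $r_0<r\le\rho$. Put $v=G(r_0u)$ and $\chi=\chi(x)=k(\rho-r)$. The inequality $\|r_0u-v\|^2\ge1-r_0^2$ gives $\langle u,v\rangle\le r_0$. Therefore

$$\|F(x)\|^2\ge r^2+\chi^2-2r_0r\chi=(\chi-r_0r)^2+d^2r^2=(r-r_0\chi)^2+d^2\chi^2.$$

It follows that

$$\|F(x)\|\ge d\max\{r,\chi\}\ge d\,\frac{kr+\chi}{k+1}=\delta.$$

Consequently, the mapping

$$x\mapsto\frac{F(\rho x)}{\|F(\rho x)\|}=\frac1\delta P_{B(0,\delta)}F(\rho x)$$

retracts the unit ball onto the sphere. Its Lipschitz constant is at most $\rho(k+1)/\delta=(k+1)^2/(kd)$. ∎

## 5 Comparison with one-step inertia

Consider the inertial Krasnosel'skiĭ–Mann iteration (see [6, 12]) with constant parameters $\vartheta\in[0,1)$ and $s\in(0,1]$:

$$z_n=x_n+\vartheta(x_n-x_{n-1}),\qquad x_{n+1}=(1-s)z_n+sTz_n.\tag{5.1}$$

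*Example 5.1* Let $3/5\le\kappa<1$ and $a>0$. For every choice of $\vartheta$ and $s$, there is a mapping of the plane satisfying (1.1) and an orbit of (5.1) with

$$\|z_n-Tz_n\|\ge\frac a{2\sqrt{1-\kappa^2}},\quad\forall n\ge1.$$

To see this, identify the plane with $\mathbb C$. For $|w|=1$, put

$$\beta=1+\vartheta(1-\bar w),\qquad\nu=1+\frac{w/\beta-1}s.$$

Since $|\beta|\ge1$, we have $\operatorname{Re}\nu\le1$. The number $|\nu-1|$ is $0$ at $w=1$ and at least $4/3$ at $w=-1$. We can therefore choose $w$ with $|\nu-1|=\sqrt{1-\kappa^2}/\kappa$. For this choice, $|\nu|^2\le1+|\nu-1|^2=\kappa^{-2}$.

If $Tz=\nu z$ on the circle $|z|=r$, then $x_n=rw^n/\beta$ is an orbit of (5.1), with constant residual $r|\nu-1|$. If $|\nu|\le\kappa$, take $Tz=\nu z$ everywhere and let $r$ be large. Otherwise, take $T0=0$ and

$$Tz=\frac\nu{|\nu|}\Big(\kappa z+\frac a2\frac z{|z|}\Big),\qquad r=\frac a{2(|\nu|-\kappa)}\ge\frac{a\kappa}{2(1-\kappa^2)}.$$

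In both cases $T$ satisfies (1.1), and the stated lower bound follows.

The table evaluates the three formulas for $a=1$.

| $\kappa$ | Picard bound $1/(1-\kappa)$ | Worst-case lower bound for (5.1) | Optimal level $c_\kappa$ |
|---|---|---|---|
| 0.9 | 10 | 1.15 | 0.90 |
| 0.99 | 100 | 3.54 | 1.16 |
| 0.9999 | 10000 | 35.36 | 1.57 |

This comparison concerns attainable accuracy and not speed. The rate $N^{-\alpha}$ in Theorem 3.3 is slow for small $\alpha$, and each step of Algorithm 3.1 uses all earlier iterates.

## 6 Conclusion

In infinite-dimensional Hilbert spaces, formula (1.3) is the exact worst-case minimal displacement for every admissible modulus, including those of nearly contractive and Hölder mappings. An inertial algorithm with long memory comes arbitrarily close to this level. No deterministic algorithm with a fixed number of evaluations can guarantee a smaller residual, even when a fixed point exists. For Lipschitz mappings we obtain $\psi(k)\ge1-2/k$ and $k_0<10.41$, while the exact values of $\psi(k)$ and $k_0$ are left open.
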